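\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\rc}{\operatorname{rc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\unit}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A direct proof that the standard simplex has\\ logarithmic relaxation complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    The relaxation complexity $\rc(X)$ measures how many linear inequalities are needed to single out a set $X$ among all points of $\Z^d$.
    Averkov, Keil, and Weltge (2026) proved that $\Delta_d = \{\zero, \unit_1, \dots, \unit_d\}$ satisfies $\rc(\Delta_d) = \Theta(\log d)$, using a recursion on free joins.
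    We replace the recursion by one explicit system of inequalities, which is verified by a single count.
    The system also lowers the leading constant in the upper bound from about $3.79$ to $2$, for logarithms to base $2$.
    A short proof of the lower bound is included.
\end{abstract}

\section{Introduction}

A \emph{relaxation} of a set $X \subseteq \Z^d$ is a polyhedron in $\R^d$ whose integer points are exactly the points of $X$.
Following Kaibel and Weltge~\cite{KW}, we write $\rc(X)$ for the least number of facets of such a polyhedron and call it the \emph{relaxation complexity} of $X$.
Irrational coefficients are allowed.

A basic test case is the discrete standard simplex $\Delta_d = \{\zero, \unit_1, \dots, \unit_d\}$, formed by the origin and the unit vectors.
Its convex hull has $d+1$ facets, and Kaibel and Weltge asked whether any relaxation has fewer.
Averkov and Schymura~\cite{AS} ruled this out for $d \le 4$ and proved $\rc(\Delta_d) = \Omega(\log d)$.
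Aprile, Averkov, Di Summa, and Hojny~\cite{AADH} then used irrational coefficients to save a facet for every $d \ge 5$ and to obtain $\rc(\Delta_d) = O(d/\sqrt{\log d})$.
The order of growth was settled by Averkov, Keil, and Weltge~\cite{AKW}, who found relaxations with at most $6\lceil \log_3(d+1) \rceil \approx 3.79 \log_2 d$ facets.

The proof in~\cite{AKW} is the simplest one we know of.
It shows that taking the free join of a finite set with itself costs at most four inequalities, identifies a free join of simplices with a larger simplex by a unimodular map, iterates, and covers the remaining dimensions by the monotonicity of $\rc(\Delta_d)$.
We keep one idea from that proof: if a linear form with rationally independent coefficients is squeezed between two bounds, then all of its integer variables vanish as soon as both bounds do.
What we add is a labeling of the points of $\Delta_d$ by sets \emph{of equal size}.
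With these labels, one count takes the place of the free join, the change of coordinates, the iteration, and the monotonicity.
It also gives a better constant.

\begin{theorem}
    \label{thmMain}
    As $d \to \infty$,
    \[
        (1-o(1)) \log_2 d \le \rc(\Delta_d) \le (2+o(1)) \log_2 d.
    \]
    In particular, $\rc(\Delta_d) = \Theta(\log d)$.
\end{theorem}

Labels of logarithmic length are a familiar tool in formulations with auxiliary variables (see, e.g.,~\cite{VN}), and labels of equal size are classical in the study of separating systems~\cite{Spencer}.
The lower bound in Theorem~\ref{thmMain} is due to Averkov and Schymura.
We prove it in Section~\ref{secLower}, so that no result on relaxation complexity has to be quoted.

\section{Construction}

Throughout, $d \ge 1$ and $[m] = \{1,\dots,m\}$.
For $x \in \R^d$, we use the abbreviation $x_0 = 1 - x_1 - \dots - x_d$.
Since $x_0, \dots, x_d$ sum to $1$, the point $x$ lies in $\Delta_d$ if and only if at most one of them is non-zero.

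\begin{lemma}
    \label{lemUpper}
    If $\binom{m}{k} \ge d+1$, then $\rc(\Delta_d) \le 2m$.
\end{lemma}
\begin{proof}
    Pick distinct $k$-element sets $T_0, \dots, T_d \subseteq [m]$ and numbers $\alpha_0, \dots, \alpha_d \in (0,1]$ that are linearly independent over $\Q$, say $\alpha_i = \pi^{-i}$.
    Consider the $2m$ inequalities
    \begin{equation}
        \label{eqSystem}
        0 \;\le \sum_{i \,:\, j \in T_i} \alpha_i x_i \;\le \sum_{i \,:\, j \in T_i} x_i \qquad (j \in [m]).
    \end{equation}
    At a point of $\Delta_d$, each row reads $0 \le 0 \le 0$ or $0 \le \alpha_i \le 1$, and so it holds.

    Conversely, let $x \in \Z^d$ satisfy~\eqref{eqSystem}.
    The right-hand sides are non-negative integers, and they add up to $k(x_0 + \dots + x_d) = k$.
    Hence the set $J \subseteq [m]$ of rows with a positive right-hand side has at most $k$ elements.
    Suppose that $x_i \ne 0$.
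    By linear independence, the middle term of every row $j \in T_i$ is non-zero, which forces $j \in J$.
    Thus $T_i \subseteq J$, and $|T_i| = k$ gives $T_i = J$.
    Since the sets are distinct, this happens for at most one $i \in \{0,\dots,d\}$, and so $x \in \Delta_d$.
\end{proof}

As $\binom{2k}{k} \ge 2^k$, this already shows $\rc(\Delta_d) \le 4 \lceil \log_2(d+1) \rceil$ for every $d$.

\section{Lower bound}
\label{secLower}

As in~\cite[proof of Thm.~2.2]{AS}, we sort the points of $\Delta_d$ by the inequalities that are tight at them.
Where that proof invokes a lemma on integer points in unbounded polyhedra, we apply Dirichlet's pigeonhole argument directly.

\begin{lemma}
    \label{lemLower}
    If $m = \rc(\Delta_d)$, then $d+1 \le (m+1)2^m$.
\end{lemma}
\begin{proof}
    A relaxation of $\Delta_d$ with $m$ facets is full-dimensional, so it is given by a system $Ax \le b$ with $m$ rows.
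    Suppose that $d+1 > (m+1)2^m$.
    Then there are $m+2$ distinct points $p_0, \dots, p_{m+1} \in \Delta_d$ at which exactly the same rows are tight.
    Let $\varepsilon > 0$ be smaller than every positive entry of $b - Ap_0$.

    For a positive integer $N$, the $N^{m+1}$ integer vectors $\sum_{i=1}^{m+1} \lambda_i (p_i - p_0)$ with $\lambda \in [N]^{m+1}$ are distinct, because $\Delta_d$ is affinely independent.
    Their images under $A$ lie in a cube of side $O(N)$ in $\R^m$, which can be covered by $O(N^m)$ cubes of side $\varepsilon$.
    For large $N$, two of the vectors are therefore mapped into the same small cube.
    Their difference $z \in \Z^d \setminus \{\zero\}$ satisfies $\|Az\|_\infty \le \varepsilon$.

    The rows of $A$ that are tight at $p_0$ vanish on every $p_i - p_0$, and hence on $z$.
    All other rows have slack greater than $\varepsilon$ at $p_0$.
    So $p_0 + z$ and $p_0 - z$ both satisfy $Ax \le b$ and belong to $\Delta_d$.
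    This is impossible, since they differ by at least $2$ in some coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
    Since $\binom{m}{\lfloor m/2 \rfloor} \ge 2^m/(m+1)$, Lemma~\ref{lemUpper} applies with $k = \lfloor m/2 \rfloor$ and some $m = \log_2 d + O(\log\log d)$.
    This gives the upper bound.
    Together with Lemma~\ref{lemLower}, it yields
    \[
        \rc(\Delta_d) \ge \log_2(d+1) - \log_2(\rc(\Delta_d)+1) \ge \log_2 d - O(\log\log d). \qedhere
    \]
\end{proof}

\section{Remarks}

\subsection{Asymptotic factor}

Averkov, Keil, and Weltge~\cite[\S 3.1]{AKW} ask for the value of $c = \limsup_{d \to \infty} \rc(\Delta_d)/\log_2 d$, which they place between $1$ and $6/\log_2 3 \approx 3.79$.
Theorem~\ref{thmMain} narrows the range to $1 \le c \le 2$, but does not determine $c$.

The gain can be read off from the labels.
Iterating the $q$-fold free join, as in~\cite{AKW}, corresponds to splitting $[m]$ into groups of size $q$, one for each level of the recursion, and using the labels that contain one element from each group.
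There are $q^{m/q} \le 3^{m/3}$ such labels.
Our count involves only the total size of a label, so all $\binom{m}{\lfloor m/2 \rfloor} = 2^{m-o(m)}$ sets of size $\lfloor m/2 \rfloor$ are available.

\subsection{Degree of field extension}

Let $F$ be a subfield of $\R$ with $\dim_\Q(F) \ge \delta$, where $\delta \ge 2$ is an integer.
It is shown in~\cite[\S 3.2]{AKW} that $\Delta_d$ has a relaxation with $O(\log \delta + d/\delta)$ inequalities whose coefficients lie in $F$.
This bound, too, can be obtained without recursion.

Choose $m = O(\log \delta)$ and $k$ with $\binom{m}{k} \ge \delta$, and split $\{0,\dots,d\}$ into $r = \lceil (d+1)/\delta \rceil$ blocks of size at most $\delta$.
Pick $k$-element sets $T_i \subseteq [m]$ and numbers $\alpha_i \in F \cap (0,1]$ such that, within each block, the sets are distinct and the numbers are linearly independent over $\Q$.
For each block $B$, add to~\eqref{eqSystem} the inequalities
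\[
    0 \le \sum_{i \in B} \alpha_i x_i \le \sum_{i \in B} x_i,
\]
which hold on $\Delta_d$ and play the role of the $r$-fold free join in~\cite{AKW}.
At an integer solution, the new right-hand sides are non-negative integers with sum $1$, so all but one of them vanish.
By linear independence, all $x_i$ outside a single block vanish as well, and the proof of Lemma~\ref{lemUpper} applies to that block.
We obtain a relaxation of $\Delta_d$ over $F$ with $2m + 2r = O(\log\delta + d/\delta)$ inequalities.

\end{document}
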